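\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\sgn}{\operatorname{sign}}

\title[Recovering Ordered Groups]{A Sharp Threshold for Recovering Ordered Groups from Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the classification of $n$ agents into ordered groups of unobserved types when a model restricts only the signs of pairwise comparisons. Krasnokutskaya, Song and Tang showed that the groups can be estimated consistently if every pair can be tested consistently. We show that no single comparison needs to be reliable. Suppose that comparisons are independent, that their signal-to-noise ratio across groups is at least $\mu$, and that each group has at least $m$ members, where $m\to\infty$ and $m\le n/4$. Then exact recovery has a sharp threshold at $\mu^2m=4\log n$. Above it, a polynomial-time method succeeds without knowing $\mu$, $m$ or the number of groups. Below it, every method fails in the worst case. A companion method allows dependent comparisons and missing pairs, and is consistent under weaker conditions than the original theorem.
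\end{abstract}

\maketitle

\section{Introduction}

Economic agents often differ in ways that the data do not record. A structural model may say little about such differences except that an agent of higher type tends to outperform one of lower type. Krasnokutskaya, Song and Tang (2019, henceforth KST) derived restrictions of this kind for auctions, pricing games and labor markets. Their main result (Theorem 4.1) shows that the $p$-values of pairwise tests can be turned into a consistent estimator of the ordered partition of agents by type.

That theorem demands a great deal of data. Every pair must be comparable, and the number $L$ of markets per pair must be so large that all pairwise tests are correct simultaneously. In the version with a growing number $n$ of agents, $L$ must exceed every power of $n$ when the bootstrap has polynomial accuracy.\footnote{Parts (ii) and (iii) of their Assumption C.2 together give $\log n=o(\log(1/\varepsilon_L))$, where $\varepsilon_L$ bounds the bootstrap error.} In a large market, however, most pairs meet rarely or never.

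In this paper, we determine how much data classification requires. Let $\mu$ be a lower bound on the signal-to-noise ratio of a comparison between different types, and $m$ a lower bound on the group sizes. For independent comparisons and large $m$, the boundary between possible and impossible is
\[
\mu^2m=4\log n.
\]
We attain it in polynomial time. The number of groups is unknown and may be as large as $n/m$. The strength of the comparisons may vary arbitrarily from pair to pair, provided it stays above $\mu$. With a fixed number of groups of comparable size and a fixed gap between types, on the order of $n\log n$ markets \emph{in total} are enough.

The difficulty is that sign restrictions give the usual methods little to work with. An agent of middle type can have a larger expected total score than an agent of top type, and two agents of the same type can have very different profiles of expected scores. Our method uses instead the antisymmetry of comparisons. They define a symmetric zero-sum game, and we show that a regularized equilibrium of this game puts weight on many members of the top group and on nobody else. Moreover, deleting an agent with zero weight leaves the equilibrium unchanged. The same data can therefore be used again to classify that agent.

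The exact constant requires independence across pairs. We also give a second method which needs only that sums of comparisons over the true groups be accurate. It covers the setting of KST, as well as markets with several dependent bids and fixed designs in which most pairs are missing.
\smallskip

\noindent\textbf{Related Literature.} Grouping in the Bradley--Terry model was proposed by Masarotto and Varin (2012). Lu, Shi and Tian (2025) prove consistency in a dynamic version of that model as the number of comparisons per pair diverges. Santi, Friel and De Blasi (2026) give a Bayesian treatment of ordered block models under weak transitivity. In contrast, we impose neither a link function nor equal distributions within a pair of blocks.

Sharp thresholds for block models with a fixed number of blocks are due to Abbe and Sandon (2015) and Yun and Prouti\`ere (2016). Our lower bound uses the single-agent perturbation familiar from that literature. Aalipur and Qin (2026) give sufficient conditions for directed block models with a growing number of blocks, by clustering estimated row profiles. For many small \emph{unordered} clusters, Chen and Xu (2016) conjecture that polynomial-time methods cannot reach the statistical limit. We find no such gap for ordered groups. Sign restrictions with a margin also define the noisy sorting problem, in which there are no ties (Braverman and Mossel, 2008; Mao, Weed and Rigollet, 2018). The fast algorithm in the latter paper is analyzed under equal margins.

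Several of our tools are borrowed. Equilibria of the comparison game are the maximal lotteries of Kreweras (1965) and Fishburn (1984), and Lanctot et al.\ (2023) rank agents by repeatedly removing their supports. Solving a problem on the true support and then verifying the solution globally is the witness technique of Wainwright (2009). Leave-one-out refinement appears in Gao, Ma, Zhang and Zhou (2017). Our contribution is a capped, self-tuned equilibrium, and the proof that it yields the optimal threshold under sign restrictions alone.
\smallskip

\noindent\textbf{Roadmap.} Section 2 sets out the model. Section 3 presents the method and the threshold. Section 4 treats dependent comparisons, and Section 5 summarizes. All proofs are in Section 6.

\section{The Model and Examples}

\subsection{Pairwise Scores}

Let $N=\{1,\dots,n\}$ be the set of agents, and let $\tau$ map $N$ onto $\{1,\dots,K_0\}$, with larger values denoting higher types. Write $N_k=\{i:\tau(i)=k\}$ and $n_k=|N_k|$. The object of interest is the ordered group structure $T=(N_1,\dots,N_{K_0})$.

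For each pair, the researcher observes a score $Y_{ij}=-Y_{ji}$ that measures the evidence that $i$ has a higher type than $j$. We set $Y_{ii}=0$. For $w,z\in[0,1]^N$, define
\[
|w|=\sum_jw_j,\qquad Y(i,w)=\sum_jY_{ij}w_j,\qquad Y(z,w)=\sum_iz_iY(i,w).
\]
We identify sets with their indicator vectors. Note that $Y(z,w)=-Y(w,z)$ and $Y(w,w)=0$.

\begin{assumption}\label{as}
(i) The scores $Y_{ij}$, $i<j$, are independent.

(ii) For a constant $\mu>0$, all $i\ne j$ with $\tau(i)\ge\tau(j)$, and all $\lambda\in[0,\mu]$,
\[
\E\exp(-\lambda Y_{ij})\le\exp\left(\lambda^2/2-\lambda\mu\,1\{\tau(i)>\tau(j)\}\right).
\]
\end{assumption}

Thus the scores are normalized by a known bound on their noise level. They are centered within groups and have mean at least $\mu$ across groups. There is no upper bound on the means. Let $\mathcal P_n(m,\mu)$ be the collection of pairs $(\tau,P)$ that satisfy Assumption \ref{as} and $\min_kn_k\ge m$.

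\subsection{Examples}

\subsubsection{Gaussian Statistics}\label{ex1}
Let $Y_{ij}\sim N(\delta_{ij},1)$ independently for $i<j$, with $\delta_{ji}=-\delta_{ij}$. Here $\delta_{ij}=0$ if $\tau(i)=\tau(j)$, and $\delta_{ij}\ge\mu$ if $\tau(i)>\tau(j)$.

\subsubsection{A Fixed Number of Meetings}\label{ex2}
Each pair meets in $L$ two-agent markets, and all markets are independent. A meeting of $i$ and $j$ gives $i$ an outcome $W\in[-1,1]$, such as the sign of the difference in bids, and gives $j$ the outcome $-W$. The distribution of $W$ may depend on the pair. Its mean is zero if $\tau(i)=\tau(j)$ and at least $\varepsilon$ if $\tau(i)>\tau(j)$. Let $Y_{ij}$ be the sum of the outcomes divided by $\sqrt L$, and let $\mu=\varepsilon\sqrt L$. The case $L=1$ is allowed.

\subsubsection{Sparse Participation}\label{ex3}
In the previous example, let the numbers of meetings be independent Poisson variables with mean $L$, where $L$ may tend to zero. Take any $c\ge2(\cosh\varepsilon-1)/\varepsilon^2$. Let $Y_{ij}$ be the sum of the outcomes divided by $\sqrt{cL}$, and let $\mu=\varepsilon\sqrt{L/c}$. The choice $c=1.09$ is always valid, and any $c>1$ is valid for small $\varepsilon$.

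\begin{lemma}\label{lem:ex}
Assumption \ref{as} holds in each of the three examples.
\end{lemma}

\section{Optimal Estimation of the Ordered Group Structure}

\subsection{The Classification Method}

Fix $\gamma\in(0,1/100]$, and define
\[
\mathcal R=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\},\qquad b_r=\gamma\sqrt{r\log n},\qquad\theta=\sqrt{2(1+\gamma)\log n}.
\]

\begin{definition}
For $U\subset N$ and $r\in\mathcal R$, let $w(U,r)$ be the vector $w\in[0,1]^N$ that vanishes outside $U$ and satisfies
\begin{equation}\label{fp}
w_i=\min\left\{1,\max\left\{0,\,1+Y(i,w)/b_r\right\}\right\}\quad\text{for all }i\in U.
\end{equation}
The \textbf{\textit{reference vector}} of $U$ is $w(U,\hat r)$, where $\hat r$ is the smallest $r\in\mathcal R$ with $|w(U,r)|\le r$.
\end{definition}

An agent receives full weight if she does not lose to the weighted population, and zero weight if she loses to it by at least $b_r$.

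\begin{lemma}\label{lem:fp}
(i) Equation \eqref{fp} has a unique solution. It is nonzero if $U\neq\emptyset$, and it is obtained from a convex quadratic program in $2|U|$ variables.

(ii) Let $V\subset U$. Then $w(V,r)=w(U,r)$ if either $w(U,r)$ vanishes outside $V$, or $Y(j,w(V,r))\le-b_r$ for all $j\in U\setminus V$.
\end{lemma}

The method extracts groups from the top down. Starting from $U=N$, it repeats the following steps.
\medskip

\textbf{\textit{1. The Reference Step}}: Compute the reference vector $u$ of $U$.

\textbf{\textit{2. The Screening Step}}: Let
\begin{equation}\label{V}
V=\left\{j\in U:u_j=0,\ Y(j,u)<-\theta\sqrt{|u|}\right\}.
\end{equation}
If $V$ is empty, declare $U$ to be the last group and stop. Otherwise compute the reference vector $v$ of $V$.

\textbf{\textit{3. The Assignment Step}}: Declare the next group to consist of those $i\in U\setminus V$ for which
\begin{equation}\label{assign}
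u_i>0\quad\text{or}\quad\frac{Y(i,u)}{|u|}+\frac{Y(i,v)}{|v|}>0,
\end{equation}
and remove this group from $U$.
\medskip

Let $\hat T$ list the declared groups in reverse order. Each round removes at least one agent, so the method solves $O(n\log n)$ convex quadratic programs and runs in polynomial time. It uses none of $\mu$, $m$ and $K_0$.

\subsection{Consistency of Classification}

\begin{theorem}\label{thm:main}
There exist a constant $M(\gamma)$ and a universal constant $C_0$ such that, whenever $m\ge M(\gamma)$ and
\begin{equation}\label{snr}
\mu^2m\ge4\left(\frac{1+\gamma}{1-\gamma}\right)^2\log n,
\end{equation}
we have
\[
\sup_{(\tau,P)\in\mathcal P_n(m,\mu)}P\{\hat T\ne T\}\le C_0(\log n)^2n^{-\gamma}.
\]
In particular, if $m\to\infty$ and $\liminf\mu^2m/\log n>4$, then for small enough $\gamma$ the group structure and the number of groups are estimated consistently, uniformly over $\mathcal P_n(m,\mu)$.
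\end{theorem}

The proof has two parts. We first show that $u$ and $v$ are supported on the highest and second highest remaining groups, each with mass nearly $m$ or more. A given agent of lower type enters a reference vector with probability about $\exp(-\mu^2m/2)$, which is below $n^{-2}$ and so can be summed over all agents and rounds. We then show that \eqref{assign} behaves as if $u$ and $v$ were fixed in advance. It errs with probability about $\exp(-\mu^2m/4)$ for an agent in one of the two groups, and this produces the constant 4. The constant $M(\gamma)$ in our proof is large, and we have not tried to reduce it.

Any second-step estimator computed from $\hat T$ equals its counterpart computed from $T$ outside the event in Theorem \ref{thm:main}. Hence the two-step procedure of KST (Section 4.6) is asymptotically equivalent to the infeasible one, uniformly over this class.

\subsection{Sharpness of the Threshold}

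\begin{theorem}\label{thm:lower}
Suppose that $n\to\infty$, $1\le m\le n/4$, and $\limsup\mu^2m/\log n<4$. Then for every sequence of estimators $\tilde T$,
\[
\inf_{(\tau,P)\in\mathcal P_n(m,\mu)}P\{\tilde T=T\}\to0.
\]
This holds even if $K_0$ is known and the scores are Gaussian with means $\mu\sgn(\tau(i)-\tau(j))$. The same conclusion holds within the model of Section \ref{ex3}, for estimators that see all outcomes, if $\varepsilon\to0$ and $\limsup L\varepsilon^2m/\log n<4$.
\end{theorem}

To interpret the two theorems, consider sparse participation with $m=n/\bar K\to\infty$ and $\bar K\ge4$. The expected number of markets is $Ln(n-1)/2$. As $\varepsilon\to0$, the critical number of markets is therefore
\[
(2+o(1))\,\frac{\bar K\,n\log n}{\varepsilon^2}.
\]
For fixed $\varepsilon$, Theorem \ref{thm:main} shows that a number of this order is sufficient.

\section{Dependent Comparisons and Missing Pairs}

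\subsection{Classification by Stable Sets}

We now drop Assumption \ref{as}. Fix a tolerance $\eta>0$.

\begin{definition}
A nonempty set $C\subset U$ is \textbf{\textit{stable}} in $U$ if $Y(i,C)>-\eta|C|$ for all $i\in C$, and $Y(i,C)<-\eta|C|$ for all $i\in U\setminus C$.
\end{definition}

Starting from $U=N$, repeatedly remove a smallest stable set until no agent remains. If there is no stable set, remove all of $U$. Let $\hat T_\eta$ list the removed sets in reverse order.

\begin{theorem}\label{thm:dep}
(i) For any antisymmetric scores, $\hat T_\eta$ is uniquely defined and can be computed by at most $n^2$ linear programs of polynomial size.

(ii) We have $\hat T_\eta=T$ whenever, for every $k$,
\begin{equation}\label{det}
|Y(i,N_k)|\le\eta n_k/2\ \text{ if }\tau(i)=k,\qquad Y(i,N_k)<-\eta n_k\ \text{ if }\tau(i)<k.
\end{equation}
\end{theorem}

\subsection{Lower Level Conditions for \eqref{det}}

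Consider first the setting of KST, with one-sided $p$-values $\hat p_{ij}^{+},\hat p_{ij}^{-}$ and tuning sequence $r_L$. For $i<j$, take
\[
Y_{ij}=1\{\log\hat p^+_{ij}<-r_L\}-1\{\log\hat p^-_{ij}<-r_L\}.
\]
Their consistency proof rests on their Lemma C.1(i), which implies that the following holds for all pairs with probability tending to one. If $\tau(i)>\tau(j)$, then $\log\hat p^+_{ij}<-3r_L/2$, and otherwise $\log\hat p^+_{ij}\ge-r_L/2$. The same is true of $\hat p^-_{ij}$ with the order of types reversed. On this event $Y_{ij}=\sgn(\tau(i)-\tau(j))$, so \eqref{det} holds with $\eta=1/2$. Theorem \ref{thm:dep} thus delivers their conclusion. But \eqref{det} still holds if, for every agent $i$ and group $N_k$, an arbitrary set of fewer than $n_k/4$ of the tests between $i$ and $N_k$ is wrong.

Next consider independent markets with nonrandom participant sets $S_\ell$ of size at most $d$. Market $\ell$ yields outcomes $W_{ij\ell}=-W_{ji\ell}\in[-1,1]$ for $i,j\in S_\ell$, with arbitrary dependence within the market. Their means are zero if $\tau(i)=\tau(j)$ and at least $\varepsilon$ if $\tau(i)>\tau(j)$. Let $Y_{ij}$ be the sum of $W_{ij\ell}$ over the markets containing $i$ and $j$, and let
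\[
e_{ik}=\sum_{\ell:\,i\in S_\ell}|(S_\ell\cap N_k)\setminus\{i\}|
\]
count the encounters between agent $i$ and group $k$.

\begin{corollary}\label{cor}
Suppose that $\min_kn_k\ge m\ge1$.

(i) In the market model above, suppose that for some $L>0$ and $D\ge1$, we have $e_{ik}\ge Ln_k$ if $\tau(i)<k$, and $e_{ik}\le DLn_k$ if $\tau(i)=k$. Then with $\eta=\varepsilon L/2$,
\[
P\{\hat T_\eta\ne T\}\le2nK_0\exp\left(-\frac{L\varepsilon^2m}{32dD}\right).
\]

(ii) Under Assumption \ref{as}, with $\eta=2\mu/3$, we have $P\{\hat T_\eta\ne T\}\le2nK_0\exp(-\mu^2m/18)$.
\end{corollary}

Part (i) requires each agent to meet each higher \emph{group} often enough, and no particular pair has to meet. Part (ii) and Theorem \ref{thm:lower} show that the threshold for $\mu^2m$ is of order $\log n$ for bounded $m$ as well.

\section{Conclusion}

Consistent classification from pairwise inequalities does not require consistent pairwise tests. For independent comparisons and large groups, it is possible above $\mu^2m=4\log n$ and impossible below. Neither an unknown number of groups, nor unequal strength of comparisons, nor the requirement of polynomial time changes this threshold. We have not determined the exact constant for bounded groups, for dependent comparisons, or for sparse participation with a fixed gap $\varepsilon$.

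\section{Appendix: Mathematical Proofs}

Throughout, $\Lambda=\log n$ and $R=|\mathcal R|$.
\medskip

\noindent\textbf{Proof of Lemma \ref{lem:ex}:} The first example is immediate, and the second follows from Hoeffding's lemma. For the third, let $x=\lambda/\sqrt{cL}\le\varepsilon$. By convexity, $e^{-xW}\le\cosh x-W\sinh x$. Also $\cosh x-1\le cx^2/2$ and $\sinh x\ge x$. Hence for $\tau(i)\ge\tau(j)$,
\[
\log\E e^{-\lambda Y_{ij}}=L(\E e^{-xW}-1)\le Lcx^2/2-L\varepsilon x\,1\{\tau(i)>\tau(j)\},
\]
which is the required bound. $\blacksquare$
\medskip

\noindent\textbf{Proof of Lemma \ref{lem:fp}:} (i) A solution exists by Brouwer's theorem, and $w=0$ violates \eqref{fp} if $U\ne\emptyset$. Since \eqref{fp} is a projection onto $[0,1]^U$, it is equivalent to
\begin{equation}\label{vi}
\sum_{i\in U}(z_i-w_i)(1-w_i)+Y(z,w)/b_r\le0\quad\text{for all }z\in[0,1]^U,
\end{equation}
where we used $Y(w,w)=0$. If $w$ and $w'$ are solutions, use each as $z$ in the inequality for the other and add. The terms in $Y$ cancel, leaving $\sum_i(w_i-w_i')^2\le0$.

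For computation, put $g_i=w_i-1-Y(i,w)/b_r+p_i$, and minimize
\[
\sum_{i\in U}(w_i^2-w_i+p_i)=\sum_{i\in U}\left(w_ig_i+p_i(1-w_i)\right)
\]
over $(w,p)$ subject to $0\le w_i\le1$, $p_i\ge0$ and $g_i\ge0$. The left side is convex and the right side is nonnegative. The value zero is attained for some $p$ exactly when $w$ satisfies \eqref{fp}.

(ii) In either case, one of the two vectors satisfies the equations defining the other. Uniqueness gives the result. $\blacksquare$
\medskip

The next two lemmas maintain Assumption \ref{as}.

\begin{lemma}\label{lem:tail}
Let $w\in[0,1]^N$ be nonrandom, with $w_i=0$ and $s=|w|>0$, and let $0\le x\le\mu\sqrt s$.

(i) If $\tau(j)=\tau(i)$ on the support of $w$, then $P\{Y(i,w)\le-x\sqrt s\}\le e^{-x^2/2}$.

(ii) If $\tau(j)>\tau(i)$ on the support of $w$, then $P\{Y(i,w)\ge-x\sqrt s\}\le e^{-(\mu\sqrt s-x)^2/2}$.
\end{lemma}

\noindent\textbf{Proof:} Let $\lambda\in[0,\mu]$. Since $\sum_jw_j^2\le s$, we have $\E e^{-\lambda Y(i,w)}\le e^{\lambda^2s/2}$ in (i), and $\E e^{\lambda Y(i,w)}\le e^{\lambda^2s/2-\lambda\mu s}$ in (ii). Apply Markov's inequality with $\lambda=x/\sqrt s$ and $\lambda=\mu-x/\sqrt s$, respectively. $\blacksquare$

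\begin{lemma}\label{lem:ref}
Let $U\subset N$ be nonrandom, let $H$ be the set of its members of highest type, and let $t=|H|$. Suppose that $t$ exceeds a sufficiently large constant depending only on $\gamma$, and that $\mu\sqrt{(1-\gamma)t}\ge2(1+\gamma)\sqrt\Lambda$. Then with probability at least $1-(R+2)n^{-1-\gamma}$, the reference vector of $U$ is supported on $H$ and has mass at least $(1-\gamma)t$.
\end{lemma}

\noindent\textbf{Proof:} Let $\mathcal Z$ consist of the indicator of $H$ and those vectors $w(H,r)$, $r\in\mathcal R$, whose mass is at least $(1-\gamma)t$. Define
\begin{align*}
E_1&=\left\{Y(A,H)\le\gamma^3t\sqrt{|A|\Lambda}\ \text{ for all }A\subset H\right\},\\
E_2&=\left\{Y(j,z)\le-\gamma\sqrt{2t\Lambda}\ \text{ for all }j\in U\setminus H,\ z\in\mathcal Z\right\}.
\end{align*}

If $|A|=a\ge1$, then $Y(A,H)=Y(A,H\setminus A)$ is a sum of at most $at$ independent within-group scores. Markov's inequality with $\lambda=\gamma^3\sqrt{\Lambda/t}\le\mu$ shows that $A$ violates $E_1$ with probability at most
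\[
\exp\left(-\gamma^6\Lambda(\sqrt{at}-a/2)\right)\le\exp\left(-\gamma^6\Lambda\sqrt{at}/2\right).
\]
There are at most $(et/a)^a\le\exp(2\sqrt{at})$ sets of size $a$. Since $\Lambda\ge\log t$, for large $t$ we obtain
\[
P(E_1^c)\le t\exp\left(-\sqrt t\,(\gamma^6\Lambda/2-2)\right)\le n^{-3}.
\]

The set $\mathcal Z$ depends only on the scores within $H$. Condition on these, and apply Lemma \ref{lem:tail}(ii) with $x=\gamma\sqrt{2t\Lambda/|z|}\le1.5\gamma\sqrt\Lambda$. Since $\mu\sqrt{|z|}-x\ge(2+\gamma/2)\sqrt\Lambda$, each pair $(j,z)$ violates $E_2$ with probability at most $n^{-2-\gamma}$. Hence $P(E_2^c)\le(R+1)n^{-1-\gamma}$.

From now on, suppose that $E_1\cap E_2$ occurs. Let $r^*$ be the element of $\mathcal R$ with $t\le r^*<2t$, so that $b_r\le\gamma\sqrt{2t\Lambda}$ for $r\le r^*$. By $E_2$ and Lemma \ref{lem:fp}(ii), for $r\le r^*$,
\begin{equation}\label{wit}
|w(H,r)|\ge(1-\gamma)t\quad\Longrightarrow\quad w(U,r)=w(H,r).
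\end{equation}
We claim also that for $r\le r^*$ and $U'\in\{H,U\}$,
\begin{equation}\label{mass}
|w(U',r)|\le r\quad\Longrightarrow\quad|w(U',r)|\ge(1-\gamma)t.
\end{equation}
To see this, write $w=w(U',r)$ and take $z$ in \eqref{vi} to be the indicator of $H$. Using $Y(H,w)=-Y(w,H)$, we get
\[
\sum_{i\in H}(1-w_i)^2\le\frac1{b_r}\sum_{i\in H}w_iY(i,H)+\sum_{j\in U'\setminus H}w_j\left(1-w_j+\frac{Y(j,H)}{b_r}\right).
\]
The last sum is nonpositive by $E_2$. With $A_y=\{i\in H:w_i>y\}$, the event $E_1$ and Jensen's inequality give
\[
\sum_{i\in H}w_iY(i,H)=\int_0^1Y(A_y,H)\,dy\le\gamma^3t\sqrt{|w|\Lambda}\le\gamma^2t\,b_r.
\]
So $\sum_{i\in H}(1-w_i)^2\le\gamma^2t$. By the Cauchy--Schwarz inequality, $t-|w|\le\sum_{i\in H}(1-w_i)\le\gamma t$. This proves \eqref{mass}.

Since $|w(H,r^*)|\le t\le r^*$, \eqref{mass} and \eqref{wit} give $w(U,r^*)=w(H,r^*)$. Therefore $\hat r\le r^*$. Applying \eqref{mass} to $U$, we find that $\hat r\ge|w(U,\hat r)|\ge(1-\gamma)t$. Now either $|w(H,\hat r)|>\hat r$, or \eqref{mass} applies to $H$. In both cases $|w(H,\hat r)|\ge(1-\gamma)t$, and \eqref{wit} gives $w(U,\hat r)=w(H,\hat r)$. $\blacksquare$
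\medskip

\noindent\textbf{Proof of Theorem \ref{thm:main}:} Let $m'=(1-\gamma)^2m$, so that \eqref{snr} reads $\mu\sqrt{m'}\ge2(1+\gamma)\sqrt\Lambda$. Say that a vector \emph{represents} a group if it is supported on that group and has mass at least $m'$.

Fix $k$, and consider one round applied to the nonrandom set $U=N_1\cup\dots\cup N_k$. Write $H=N_k$ and $G=N_{k-1}$. Call the round correct if it declares the group $H$. If the round is correct for every $k$, then $\hat T=T$ by downward induction. We bound the probability of an incorrect round in four steps, discarding an event in each.
\smallskip

\emph{Step 1: $u$ represents $H$.} By Lemma \ref{lem:ref}, this fails with probability at most $(R+2)n^{-1-\gamma}$.
\smallskip

\emph{Step 2: $V\cap H=\emptyset$.} For $i\in H$ and $r\in\mathcal R$, the vector $u'=w(U\setminus\{i\},r)$ is independent of the scores involving $i$. By Lemma \ref{lem:tail}(i),
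\[
P\left\{u'\text{ represents }H\text{ and }Y(i,u')<-\theta\sqrt{|u'|}\right\}\le n^{-1-\gamma}.
\]
Discard these events, whose total probability is at most $Rn_kn^{-1-\gamma}$. If some $i\in H$ belonged to $V$, then $u_i=0$. Lemma \ref{lem:fp}(ii) would give $u=u'$ for the selected $r$, so a discarded event would have occurred. For $k=1$, this shows that $V=\emptyset$ and the round is correct. Suppose henceforth that $k\ge2$.
\smallskip

\emph{Step 3: $v$ represents $G$.} For each $r\in\mathcal R$, define
\[
u^r=w(H,r),\qquad V^r=\left\{j\in U\setminus H:Y(j,u^r)<-\theta\sqrt{|u^r|}\right\}.
\]
By Steps 1 and 2 and Lemma \ref{lem:fp}(ii), $u=u^r$ and $V=V^r$ for some $r$ with $|u^r|\ge m'$.

Fix $r$, condition on the scores within $H$, and suppose that $|u^r|\ge m'$. The events $\{j\notin V^r\}$, $j\in G$, are then independent. Since $\mu\sqrt{|u^r|}-\theta\ge0.57\sqrt\Lambda$, each has probability at most $n^{-1/7}$ by Lemma \ref{lem:tail}(ii). The probability that more than $\gamma|G|$ of them occur is at most $2^{|G|}n^{-\gamma|G|/7}$, which is below $n^{-3}$ if $M(\gamma)$ is large.

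Now condition on all scores involving a member of $H$. This fixes $V^r$ and leaves the distribution of the scores within $U\setminus H$ unchanged. If $|G\cap V^r|\ge(1-\gamma)|G|$, then Lemma \ref{lem:ref} applies to $V^r$, whose members of highest type form $G\cap V^r$. It shows that the reference vector of $V^r$ represents $G$, except with probability $(R+2)n^{-1-\gamma}$. Summing over $r$, this step discards probability at most $R(R+3)n^{-1-\gamma}$.
\smallskip

\emph{Step 4: the remaining agents are assigned correctly.} Agents in $V$ or in the support of $u$ are treated correctly by Steps 1 and 2. For $i\in U$ and $r,r'\in\mathcal R$, let $u'=w(U\setminus\{i\},r)$. Define $V'$ by \eqref{V} with $(U\setminus\{i\},u')$ in place of $(U,u)$, and let $v'=w(V',r')$. The pair $(u',v')$ is independent of the scores involving $i$.

Suppose that $u_i=0$ and $i\notin V$, and that $r,r'$ are the values selected for $u,v$. Then $u'=u$ by Lemma \ref{lem:fp}(ii), so that $V'=V$ and $v'=v$. It therefore suffices to bound, for each fixed $(i,r,r')$, the probability that $u'$ represents $H$, $v'$ represents $G$, and $i$ is misclassified by the sign of
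\[
Z=Y(i,u')/|u'|+Y(i,v')/|v'|.
\]
Condition on such a pair $(u',v')$. Put $\kappa=1/|u'|+1/|v'|\le2/m'$ and $\lambda=\mu/\kappa$. The two supports are disjoint. Hence the coefficient of each $Y_{ij}$ in $\lambda Z$ lies in $[0,\mu]$, and the squared coefficients sum to at most $\lambda^2\kappa$. If $i\in H$, Assumption \ref{as} gives
\[
P\{Z\le0\mid u',v'\}\le\exp(\lambda^2\kappa/2-\lambda\mu)=\exp\left(-\frac{\mu^2}{2\kappa}\right)\le\exp\left(-\frac{\mu^2m'}4\right)\le n^{-1-\gamma}.
\]
If $i\in G$, the same bound holds for $P\{Z>0\mid u',v'\}$. If $\tau(i)<k-1$, both supports have higher type than $i$, and
\[
P\{Z>0\mid u',v'\}\le\exp(\lambda^2\kappa/2-2\lambda\mu)=\exp\left(-\frac{3\mu^2}{2\kappa}\right)\le n^{-3}.
\]
This step discards probability at most $R^2\left((n_k+n_{k-1})n^{-1-\gamma}+n^{-2}\right)$.
\smallskip

Sum the four bounds over $k$. Since $K_0\le n$ and $\sum_kn_k=n$, the total is at most a universal constant times $R^2n^{-\gamma}$. $\blacksquare$
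\medskip

\noindent\textbf{Proof of Theorem \ref{thm:lower}:} Let $f_0,f_+,f_-$ be the densities of the data on a pair $(i,j)$ when $\tau(i)$ is equal to, above, or below $\tau(j)$. In the Gaussian case, these are $N(0,1)$ and $N(\pm\mu,1)$. In the sparse case, take outcomes in $\{-1,1\}$ with mean $\varepsilon\sgn(\tau(i)-\tau(j))$, and write $\mu^2=L\varepsilon^2$. The numbers of wins and losses $(X_1,X_2)$ are sufficient. They are independent Poisson variables with means $(L/2,L/2)$ under $f_0$, and $(L(1\pm\varepsilon)/2,L(1\mp\varepsilon)/2)$ under $f_\pm$.

Let $I=-\log\int\sqrt{f_0f_\pm}$. In the two cases, respectively,
\[
I=\frac{\mu^2}8\qquad\text{and}\qquad I=\frac L4\left[(\sqrt{1+\varepsilon}-1)^2+(\sqrt{1-\varepsilon}-1)^2\right]=(1+o(1))\frac{\mu^2}8.
\]
The variable $\log(f_+/f_0)$ equals $\mu Y_{ij}-\mu^2/2$ or $X_1\log(1+\varepsilon)+X_2\log(1-\varepsilon)$. Its mean and variance are $O(\mu^2)$ under $f_0$, under $f_+$, and under the density proportional to $\sqrt{f_0f_+}$. The same holds with $f_-$ in place of $f_+$.

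Let $q=\lceil m/\Lambda\rceil$ and $J=\lfloor(n-m)/(2m+q)\rfloor\ge n/(8m)$. Form $J$ blocks of agents. Block $a$ contains $m$ fixed agents of type $2a-1$, $m$ fixed agents of type $2a$, and $q$ free agents, whose types are drawn independently and uniformly from $\{2a-1,2a\}$. The remaining agents, at least $m$ in number, have type $2J+1$. Every realization has $2J+1$ groups of size at least $m$, and there are $Jq\ge n/(8\Lambda)$ free agents.

Fix a realization $\tau$; all bounds below are uniform in it. The log-likelihood ratio for switching the type of a free agent $i$ is $A_i+B_i$. Here $A_i$ comes from the $2m$ fixed agents in its block, and $B_i$ from the other $q-1$ free agents there. The $A_i$ are mutually independent, and independent of the collection $(B_i)$.

Define a probability $Q_i$ by $dQ_i=e^{2mI+A_i/2}dP$. Under $Q_i$, the $2m$ terms of $A_i$ are independent. By symmetry, those for the lower and upper fixed agents have opposite means. So $A_i$ has mean zero and variance $O(m\mu^2)=O(\Lambda)$ under $Q_i$. With $x=\Lambda^{3/4}$, Chebyshev's inequality gives, for some $\alpha>0$ and all large $n$,
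\[
P\{|A_i|\le x\}\ge e^{-2mI-x/2}\,Q_i\{|A_i|\le x\}\ge n^{-1+\alpha},
\]
because $\limsup2mI/\Lambda<1$. Hence, with probability tending to one, at least $n^{\alpha/2}$ free agents have $|A_i|\le x$.

Each $B_i$ has mean and variance $O((q-1)\mu^2)=O(1)$, so $P\{|B_i|>x\}\to0$ uniformly in $i$. By Markov's inequality conditional on $(A_i)$, with probability tending to one at least half of the agents just found also have $|B_i|\le x$. On this event, the posterior probability $\pi(T)$ of the true structure satisfies
\[
\pi(T)\le\Big(\sum_ie^{A_i+B_i}\Big)^{-1}\le2e^{2x}n^{-\alpha/2}\to0.
\]
Finally, under the prior, for any estimator and any $\beta>0$,
\[
P\{\tilde T=T\}\le P\{\pi(T)>\beta\}+\E\left[\pi(\tilde T)1\{\pi(\tilde T)\le\beta\}\right]\le o(1)+\beta.
\]
The smallest probability of success is at most this average. $\blacksquare$
\medskip

\noindent\textbf{Proof of Theorem \ref{thm:dep}:} (i) For $s\in\{1,\dots,|U|\}$, let $\Delta_s=\{x\in[0,1]^U:|x|=s\}$. The zero-sum game with payoff $Y(x,z)$ on $\Delta_s\times\Delta_s$ is symmetric, so its value is zero. A linear program therefore finds $x\in\Delta_s$ with $Y(x,z)\ge0$ for all $z\in\Delta_s$.

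Suppose that $C$ is stable and $|C|=s$. Then $Y(\cdot,C)$ is maximized over $\Delta_s$ only at the indicator of $C$, where it equals zero. Since $Y(x,C)\ge0$, the vector $x$ is that indicator. So there is at most one stable set of each size, and it is found by solving one program and checking the solution.

(ii) Let $U=N_1\cup\dots\cup N_k$, $H=N_k$ and $t=|H|$. By \eqref{det}, $H$ is stable in $U$. Suppose that $C\ne H$ is stable with $s=|C|\le t$. Put $a=|H\setminus C|\ge1$ and $b=|C\setminus H|$. Since $Y(C\cap H,H)=-Y(H\setminus C,H)$, condition \eqref{det} gives
\[
Y(C\cap H,H)\le\frac{\eta t}2\min\{a,t-a\}\le\eta a(t-a)\le\eta as.
\]
Therefore $Y(C,H)\le\eta as-\eta bt$. On the other hand, since $Y(C,C)=0$ and $C$ is stable,
\[
Y(H,C)=Y(H\setminus C,C)-Y(C\setminus H,C)<-\eta as+\eta bs.
\]
Adding the two inequalities gives $0<\eta b(s-t)\le0$, a contradiction. So $H$ is the smallest stable set, and the result follows by downward induction on $k$. $\blacksquare$
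\medskip

\noindent\textbf{Proof of Corollary \ref{cor}:} (i) The variable $Y(i,N_k)$ is a sum of independent contributions from the markets containing $i$. The contribution of market $\ell$ is bounded in absolute value by $|(S_\ell\cap N_k)\setminus\{i\}|$, and the squares of these bounds sum to at most $de_{ik}$. By Hoeffding's inequality, a deviation of at least $y>0$ from the mean in a given direction has probability at most $\exp(-y^2/(2de_{ik}))$.

If $\tau(i)=k$, the mean is zero, and violating \eqref{det} requires a deviation of $\varepsilon Ln_k/4$. If $\tau(i)<k$, the mean is at most $-\varepsilon e_{ik}$, and a violation requires a deviation of $\varepsilon e_{ik}/2$. In both cases the probability is at most $2\exp(-L\varepsilon^2m/(32dD))$. Sum over $i$ and $k$.

(ii) By Lemma \ref{lem:tail} and the corresponding upper tail bound within groups, each inequality in \eqref{det} fails with probability at most $2\exp(-\mu^2n_k/18)$; the Chernoff parameter is $\lambda=\mu/3$ in every case. Sum over $i$ and $k$. $\blacksquare$

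\end{document}
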